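# Sharp Bounds for Counting the Modes of a Sub-Gaussian Mixture with Rényi Kernel Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi kernel entropy (RKE) is used to count the modes produced by a generative model. Its justification is a theorem of Jalali, Li and Farnia, which compares a sub-Gaussian mixture $X$ with the discrete variable $M$ supported on its component means. That theorem controls the reciprocal of the mode count additively, so it loses its content as the number of modes grows. Under the same assumptions, we prove

$$\frac{\mathrm{RKE}(M)}{1+t}\le \mathrm{RKE}(X)\le \mathrm{RKE}(M)+d\,\Psi(t).$$

Here $d$ is the dimension, $t$ is twice the ratio of the largest variance proxy to the squared bandwidth, and $\Psi(t)\le t$ is explicit. The inequalities hold for every bandwidth and every number of components, without separation. For each $t$, both $1/(1+t)$ and $\Psi(t)$ are the best possible constants. As a consequence, the bandwidth needed for a given relative accuracy of the mode count does not depend on the number of modes.

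## 1 Introduction

A diversity score for generative models is most useful when its value has a clear meaning. Jalali, Li and Farnia [1] proposed to read the exponential of the order-2 Rényi kernel entropy as a number of modes. Their Theorem 2 supports this reading for mixtures of sub-Gaussian components: it bounds the change in $e^{-\mathrm{RKE}}$ when each component is replaced by its mean.

The difficulty is one of scale. For $k$ separated modes of equal weight, the target value of $e^{-\mathrm{RKE}}$ is about $1/k$. With sub-Gaussian parameter $\sigma_*$ and a large bandwidth $\sigma$, the error bound in [1] is about $\sqrt{8d}\,\sigma_*/\sigma$. It therefore determines the mode count only when $\sigma^2\gg k^2d\sigma_*^2$, whereas the counts reported in [1] reach beyond a thousand.

This paper bounds the entropy itself, which amounts to controlling the mode count multiplicatively. Replacing points by components can change the score in two ways. A component's spread can be counted as extra modes, and the tails of different components can overlap and make modes appear merged. We find the sharp constant for each effect. Our contributions are:

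- A dimension-free inequality showing that sub-Gaussian components reduce the entropy by at most the factor $1+2\sigma_*^2/\sigma^2$.
- A bound on the increase of the entropy that needs only second moments.
- Examples showing that both constants are optimal at every bandwidth.
- A relative-error guarantee for $\sigma^2\gg d\sigma_*^2$, and an additive bound smaller than the square of the one in [1].

## 2 Related Work

Matrix-based Rényi entropy was developed in [2] and applied to mode counting in [1]. The closest later result we know is Theorem 1 of Zhang, Li and Farnia [3]. It bounds the squared Euclidean distance between the leading kernel eigenvalues and the mixture weights by four times the average total variance divided by $\sigma^2$, plus an overlap term. For $k$ equally weighted isotropic components, this gives a small relative error when $\sigma^2\gg kd\sigma_*^2$. Kernel spectra of mixtures are also studied by Shi, Belkin and Yu [4], and by Cohen-Steiner and De Vitis [5], who treat the weights as constants. Our bounds are uniform over the weights and the number of components.

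The finite-sample results of [1, 6] compare empirical and population scores. They complement this work, which concerns the meaning of the population score.

We also use ideas from information theory and optimal transport. The Gaussian-kernel RKE is the cutoff rate of a Gaussian channel with input $X$. The function $\Psi$ is Shannon's power-constrained cutoff rate, approached by inputs on a sphere [7, 8]. Thus the one-component case of our upper bound is classical, and our contribution on that side is the inequality for arbitrary mixtures.

The proof of the lower bound uses matrix scaling [9] and the link between entropic self-transport and kernel norms found by Feydy et al. [10]. One step is an exponential supermartingale argument of the kind used for self-normalized sums [11]. We prove each of these tools in the form needed.

## 3 Preliminaries

### 3.1 The RKE Score

For the Gaussian kernel of bandwidth $\sigma$, the order-2 score of a random vector $X\in\mathbb R^d$ is [1, Theorem 5]

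$$\mathrm{RKE}(X)=-\log \mathbb E\,e^{-\|X-X'\|^2/\sigma^2},$$

where $X'$ is an independent copy of $X$. The *mode count* is $e^{\mathrm{RKE}(X)}$.

### 3.2 Sub-Gaussian Mixtures

Let $X\sim\sum_{i=1}^k\omega_iP_i$, where $P_i$ has mean $\mu_i$. Let $M$ equal $\mu_i$ with probability $\omega_i$, so that

$$e^{-\mathrm{RKE}(M)}=\sum_{i,j}\omega_i\omega_j\,e^{-\|\mu_i-\mu_j\|^2/\sigma^2}.$$

The component $P_i$ is *$\sigma_i$-sub-Gaussian* if $\mathbb E_{P_i}e^{\langle\xi,X-\mu_i\rangle}\le e^{\sigma_i^2\|\xi\|^2/2}$ for all $\xi\in\mathbb R^d$. We write

$$t_i=\frac{2\sigma_i^2}{\sigma^2},\qquad v_i=\frac{2\,\mathbb E_{P_i}\|X-\mu_i\|^2}{\sigma^2},\qquad t=\max_it_i,\qquad v=\max_iv_i.$$

Sub-Gaussianity implies $v_i\le dt_i$. In this notation, Theorem 2 of [1] states

$$\big|e^{-\mathrm{RKE}(X)}-e^{-\mathrm{RKE}(M)}\big|\le \mathcal E_0:=\Big(8\sum_i\omega_i\big(1-(1+t_i)^{-d/2}\big)\Big)^{1/2}.\tag{1}$$

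### 3.3 The Function $\Psi$

For $s\ge0$, define

$$\Psi(s)=\min_{0\le\rho<1}\Big\{(1-\rho)s-\tfrac12\log(1-\rho^2)\Big\}.$$

The minimizer is $\rho_s=2s/(1+\sqrt{1+4s^2})$, and $\Psi(s)\le s$. We have $\Psi(s)=s-s^2/2+O(s^4)$ as $s\to0$, and $\Psi(s)=\frac12\log(es)+o(1)$ as $s\to\infty$.

## 4 Multiplicative Guarantees for the Mode Count

### 4.1 Sub-Gaussian Components

Our main result has the same hypotheses as (1).

**Theorem 1.** *If each $P_i$ is $\sigma_i$-sub-Gaussian, then for every bandwidth,*

$$\max\Big\{\frac{\mathrm{RKE}(M)}{1+t},\ \mathrm{RKE}(M)-\frac d2\log(1+2t)\Big\}\le \mathrm{RKE}(X)\le \mathrm{RKE}(M)+d\,\Psi(t).$$

*In particular, $|\mathrm{RKE}(X)-\mathrm{RKE}(M)|\le d\,\Psi(t)\le dt$.*

*Proof.* See Appendix A.2. □

The factor $1/(1+t)$ is the difficult part. Estimating each pair of components separately gives only $1/(1+2t)$, because two components can move towards each other. The sharp constant reflects the fact that a component cannot move towards all the others at once. The proof captures this with a test function built from midpoints of pairs of points.

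**Corollary 1.** *In the setting of Theorem 1, let $n_\omega=1/\sum_i\omega_i^2$. Suppose that $\sum_{j\ne i}e^{-\|\mu_i-\mu_j\|^2/\sigma^2}\le\delta$ for every $i$, and that $\sigma^2\ge 2d\max_i\sigma_i^2/\epsilon$. Then*

$$\frac{e^{-\epsilon}}{1+\delta}\,n_\omega\le e^{\mathrm{RKE}(X)}\le e^{\epsilon}\,n_\omega.$$

*Proof.* Since $\omega_i\omega_j\le(\omega_i^2+\omega_j^2)/2$, we have $1\le n_\omega e^{-\mathrm{RKE}(M)}\le1+\delta$. Now apply Theorem 1 with $dt\le\epsilon$. □

### 4.2 Components with Finite Variance

The upper bound in Theorem 1 follows from a stronger inequality, which assumes nothing about tails and accounts for each component's variance separately.

**Theorem 2.** *If each $P_i$ has finite variance, then for every $\rho\in[0,1)$,*

$$e^{-\mathrm{RKE}(X)}\ge(1-\rho^2)^{d/2}\sum_{i,j}\omega_i\omega_j\,e^{-(1-\rho)(v_i+v_j)/2}\,e^{-\|\mu_i-\mu_j\|^2/\sigma^2}.$$

*Consequently, $\mathrm{RKE}(X)\le\mathrm{RKE}(M)+d\,\Psi(v/d)\le\mathrm{RKE}(M)+v$.*

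*Proof.* See Appendix A.3. □

For sub-Gaussian mixtures, the two theorems give an estimate that does not involve the ambient dimension:

$$\frac{\mathrm{RKE}(M)}{1+t}\le\mathrm{RKE}(X)\le\mathrm{RKE}(M)+v.\tag{2}$$

### 4.3 The Additive Error

Theorem 1 uses the largest $\sigma_i$, while (1) averages over the components. The following elementary estimate improves (1) in its own averaged form.

**Proposition 1.** *In the setting of Theorem 1,*

$$\big|e^{-\mathrm{RKE}(X)}-e^{-\mathrm{RKE}(M)}\big|\le\sum_i\omega_i\min\{2,v_i\}\le\tfrac58\,\mathcal E_0^2.$$

*Proof.* See Appendix A.4. □

## 5 Optimality of the Constants

**Theorem 3.** *Fix $t>0$. The following examples have $t_i=t$ for all $i$.*

*(a) For every $d$ and every weight vector $\omega$, there is a sub-Gaussian mixture in $\mathbb R^d$ with*

$$\mathrm{RKE}(X)\ge\mathrm{RKE}(M)+(d-3)\Psi(t)-1.$$

*(b) For every $H>0$, there is a sequence of mixtures of rank-one Gaussians, in growing dimension and with $v=t$, such that*

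$$\mathrm{RKE}(M)\to H,\qquad \mathrm{RKE}(X)\to\frac H{1+t}+\log(1+t).$$

*Proof.* See Appendix A.5. □

By part (a), the worst-case value of $|\mathrm{RKE}(X)-\mathrm{RKE}(M)|$ lies between $(d-3)\Psi(t)-1$ and $d\Psi(t)$. Hence no smaller function can replace $\Psi$. The bound is also asymptotically attained in each fixed dimension as $t\to0$, since a single isotropic Gaussian has entropy $\frac d2\log(1+2t)$.

By part (b), an inequality $\mathrm{RKE}(X)\ge\gamma\,\mathrm{RKE}(M)-C(t,v)$ cannot hold with $\gamma>1/(1+t)$, whatever the function $C$. In particular, the lower bound in (2) cannot be made additive like the upper bound.

## 6 Numerical Illustration

The table evaluates the bounds for $k=1000$ equally weighted modes in dimension $d=2048$, in the limit of large separation.

| Bandwidth | $\mathcal E_0$ | Mode count allowed by (1) | Mode count allowed by Theorem 1 |
|---|---|---|---|
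| $t=0.1/d$ | $0.62$ | $[1.59,\infty)$ | $[999,\ 1106]$ |
| $t=1/d$ | $1.77$ | $[1,\infty)$ | $[996,\ 2719]$ |
| $t=0.1$ | $2.83$ | $[1,\infty)$ | $[533,\ e^{195}]$ |

In the last row, the kernel can resolve the interior of a component. Theorem 3(a) shows that counts above $e^{193}$ then occur.

## 7 Conclusion

We have found the sharp constants relating the RKE of a sub-Gaussian mixture to the RKE of its means. They justify reading the score as a mode count under a bandwidth condition that does not depend on the number of modes. Our results concern the order-2 population score with a Gaussian kernel, and we do not claim that the auxiliary term $\frac d2\log(1+2t)$ is optimal. Other entropy orders and the relative score of [1] are natural next cases.

# A Appendix

## A.1 Notation

We assume $t>0$ in the sub-Gaussian statements, since otherwise $X$ and $M$ have the same law. Multiply all vectors by $\sqrt2/\sigma$. For $\gamma>0$ and a finite positive measure $\nu$, put

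$$K_\gamma(x)=e^{-\gamma\|x\|^2/2},\qquad c_\gamma(\nu)=\iint K_\gamma(x-y)\,d\nu(x)\,d\nu(y).$$

Let $\psi_\gamma(x)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,I/(4\gamma))$. Then

$$\langle\psi_\gamma(x),\psi_\gamma(y)\rangle=K_\gamma(x-y),\qquad c_\gamma(\nu)=\Big\|\int\psi_\gamma\,d\nu\Big\|^2.$$

We omit the subscript when $\gamma=1$. Thus $e^{-\mathrm{RKE}(X)}=c(P_X)$.

Call a nonzero positive measure $p$ *$t$-admissible* if

$$\int e^{\langle\xi,z\rangle}dp(z)\le e^{t\|\xi\|^2/2}\qquad\text{for all }\xi.$$

Such a measure has mass at most one. After rescaling, $P_i$ is the law of $\mu_i+Z_i$, where $\mathbb EZ_i=0$ and $\mathbb E\|Z_i\|^2=v_i$. In the sub-Gaussian case, the law of $Z_i$ is $t$-admissible.

For $t$-admissible $p$ and $a\ge0$,

$$\int e^{\langle\xi,z\rangle-a\|z\|^2/2}dp(z)\le\exp\Big(\frac{t\|\xi\|^2}{2(1+at)}\Big).\tag{3}$$

To see this, use $-\|z\|^2/2\le-\langle y,z\rangle+\|y\|^2/2$ with $y=t\xi/(1+at)$, and apply admissibility.

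We write $D(\cdot\|\cdot)$ for relative entropy.

## A.2 Proof of Theorem 1

The upper bound follows from Theorem 2, because $v\le dt$ and $\Psi$ is increasing. Applying it to $X\sim\mathcal N(0,tI)$ gives $\frac12\log(1+2t)\le\Psi(t)$. So the last assertion of the theorem follows from the displayed bounds.

For the dimension-dependent lower bound, the difference of independent copies of $Z_i$ and $Z_j$ has a $2t$-admissible law. Applying (3) with $a=1$ gives $c(P_X)\le c_\gamma(P_M)$ for $\gamma=1/(1+2t)$. If $\widehat P_M$ is the characteristic function of $M$, then

$$c_\gamma(P_M)=(2\pi\gamma)^{-d/2}\int e^{-\|\xi\|^2/(2\gamma)}|\widehat P_M(\xi)|^2d\xi\le\gamma^{-d/2}c(P_M).$$

It remains to prove

$$c(P_X)\le c(P_M)^{1/(1+t)}.\tag{4}$$

Lemmas 1 and 2 control a sub-Gaussian measure through an entropic transport functional. Lemmas 3 and 4 turn this into a pointwise inequality that can be averaged over $M$.

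**Parameters.** Put $\theta=t/(1+t)$ and

$$N=\begin{cases}1,&t\ge\frac12,\\ 2,&\frac13\le t<\frac12,\\ \lfloor1/(2\theta)\rfloor,&t<\frac13,\end{cases}\qquad\qquad \tau=N\theta\in(0,1).$$

Define

$$(\kappa,\beta,r)=\begin{cases}\big(\frac2{1+\tau},\ 2(1-\tau),\ \frac1N\big),&\tau\ge\frac12,\\[3pt] \big(\frac2{3\tau},\ 1,\ 2\theta\big),&\tau\le\frac12.\end{cases}$$

The two definitions agree at $\tau=\frac12$. In both cases $\beta,r\in(0,1]$, and

$$1-r+\frac{r\beta}2=1-\theta=\frac1{1+t}.\tag{5}$$

**Lemma 1.** *Let $p$ be $t$-admissible, and let $\eta$ be the $N$-fold convolution of $e^{-\|z\|^2/2}p(dz)$. Then*

$$\mathcal I:=\iint e^{\kappa\langle u,u'\rangle}d\eta(u)\,d\eta(u')\le1.$$

*Proof.* Write $V=\sum_{j=1}^Nz_j$ and $S=\sum_{j=1}^N\|z_j\|^2$, and use primes for a second set of $N$ variables. Then

$$\mathcal I=\int e^{\kappa\langle V,V'\rangle-(S+S')/2}dp^{\otimes2N}.$$

For $a\in[0,1]$, the factor $e^{-(S+S')/2}$ is the geometric mean of $e^{-((2-a)S+aS')/2}$ and the same expression with $S,S'$ exchanged. The AM–GM inequality and symmetry give

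$$\mathcal I\le\int e^{\kappa\langle V,V'\rangle-(2-a)S/2-aS'/2}\,dp^{\otimes2N}.\tag{6}$$

*Suppose $t\ge\frac12$.* Then $N=1$. Put $\kappa_0=1+\frac1{2t}$. For $t\ge1$ we have $\kappa=1+\frac1{1+2t}\le\kappa_0$, and for $\frac12\le t\le1$ we have $\kappa=\frac23+\frac2{3t}\le\kappa_0$. Choose $a=1-\frac1{2t}$, so that $2-a=\kappa_0$ and $t/(1+at)=1/\kappa_0$. Integrating the primed variable by (3) yields

$$\mathcal I\le\int e^{(\kappa^2/\kappa_0-\kappa_0)\|z\|^2/2}dp(z)\le1.$$

*Suppose $t<\frac12$.* Take $a=0$ in (6) and integrate the primed variables:

$$\mathcal I\le\int e^{a_1\|V\|^2/2-S}dp^{\otimes N},\qquad a_1:=\kappa^2Nt=\kappa^2\tau(1+t).$$

Define $a_{j+1}=a_j+ta_j^2$. For every $u$, admissibility gives

$$\int e^{a_j(\|u+z\|^2-\|z\|^2)/2}dp(z)\le e^{a_{j+1}\|u\|^2/2}.$$

Integrating $z_1,\dots,z_N$ in turn, we obtain

$$\int\exp\Big(\frac{a_1}2\|V\|^2-\frac12\sum_{j=1}^Na_j\|z_j\|^2\Big)dp^{\otimes N}\le1.$$

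The same holds after each cyclic shift of the variables. Hölder's inequality over the $N$ shifts gives

$$\int e^{a_1\|V\|^2/2-\bar aS/2}dp^{\otimes N}\le1,\qquad \bar a=\frac1N\sum_{j=1}^Na_j.$$

It therefore suffices to check that $\bar a\le2$.

If $\frac13\le t<\frac12$, then $N=2$ and $\frac12\le\tau<\frac23$. Hence

$$a_1=\frac{4\tau(1+t)}{(1+\tau)^2}\le\frac{24}{25}\cdot\frac32=1.44,\qquad \bar a=a_1+\frac{ta_1^2}2\le1.9584.$$

If $t<\frac13$, then $N\ge2$ and $\frac1{2N+2}<\theta\le\frac1{2N}$. Hence

$$a_1=\frac4{9N\theta(1-\theta)}\le\frac{16(N+1)^2}{9N(2N+1)},$$

$$(N-1)ta_1=\frac{4(N-1)}{9N(1-\theta)^2}\le\frac49\cdot\frac{4N(N-1)}{(2N-1)^2}\le\frac49.$$

For $N=2$, these give $\bar a=a_1(1+ta_1/2)\le\frac85\cdot\frac{11}9<2$.

For $N\ge3$, the bound on $a_1$ decreases in $N$, so $a_1\le\frac{256}{189}$. Since $1/a_{j+1}\ge1/a_j-t$, we have $a_N\le\frac95a_1$. The sequence $(a_j)$ has increasing increments, so $\bar a\le(a_1+a_N)/2\le\frac{256}{135}<2$. □

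For a finitely supported probability measure $\pi$, define

$$\mathcal T_\gamma(\pi)=\max_\Gamma\big\{\gamma\,\mathbb E_\Gamma\langle W,W'\rangle-D(\Gamma\|\pi\otimes\pi)\big\},$$

where $\Gamma$ ranges over couplings of $\pi$ with itself. Since $D\ge0$,

$$\mathcal T_{\gamma'}(\pi)\ge\frac{\gamma'}{\gamma}\,\mathcal T_\gamma(\pi)\qquad\text{for }\gamma'\ge\gamma>0.\tag{7}$$

**Lemma 2.** *Let $p$ be $t$-admissible, and put $L_p(w)=\log\int e^{\langle w,z\rangle-\|z\|^2/2}dp(z)$. For every finitely supported probability measure $\pi$,*

$$2\,\mathbb E_\pi L_p(W)\le r\,\mathcal T_{1-\beta/4}(\pi).$$

*Proof.* Minimize

$$\frac12\sum_{w,w'}\pi(w)\pi(w')e^{\varphi(w)+\varphi(w')+\langle w,w'\rangle/\kappa}-\sum_w\pi(w)\varphi(w)$$

over real functions $\varphi$ on the support of $\pi$. Keeping only the diagonal terms of the double sum shows that the objective is coercive, so a minimizer exists. Its first-order conditions say that

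$$\Gamma(w,w')=\pi(w)\pi(w')e^{\varphi(w)+\varphi(w')+\langle w,w'\rangle/\kappa}$$

is a coupling of $\pi$ with itself. This coupling gives $\mathcal T_{1/\kappa}(\pi)\ge-2\mathbb E_\pi\varphi$.

Apply Cauchy–Schwarz for the positive semidefinite kernel $e^{\kappa\langle u,u'\rangle}$ to the measures $\eta$ and $\sum_w\pi(w)e^{\varphi(w)}\delta_{w/\kappa}$. To justify this, restrict $\eta$ to a ball and then use monotone convergence. The first measure has squared norm at most one by Lemma 1. The second has squared norm one, because $\Gamma$ has mass one. Since $\int e^{\langle w,u\rangle}d\eta(u)=e^{NL_p(w)}$, we obtain

$$\mathbb E_\pi e^{\varphi(W)+NL_p(W)}\le1.$$

Jensen's inequality now gives $2N\,\mathbb E_\pi L_p\le\mathcal T_{1/\kappa}(\pi)$.

If $\tau\ge\frac12$, then $1/\kappa=1-\beta/4$ and $r=1/N$, which proves the claim. If $\tau\le\frac12$, then $1/\kappa=3\tau/2\le3/4$, and (7) gives $\mathcal T_{1/\kappa}\le2\tau\,\mathcal T_{3/4}=Nr\,\mathcal T_{1-\beta/4}$. □

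Now fix a finitely supported positive measure $\nu$ with $c(\nu)=1$. Then $Q(w,w')=K(w-w')\nu(w)\nu(w')$ is a probability measure. Let $(W_1,W_1')$ and $(W_2,W_2')$ be independent with law $Q$, and define

$$h(\mu)=\int K(\mu-w)\,d\nu(w),$$

$$B(\mu)=\mathbb E\exp\Big(-\beta\Big\langle\frac{W_1+W_2}2-\mu,\ \frac{W_1'+W_2'}2-\mu\Big\rangle\Big).$$

**Lemma 3.** *We have $\mathbb Eh(M)\le c(P_M)^{1/2}$ and $\mathbb E\sqrt{B(M)}\le c_\beta(P_M)^{1/2}$.*

*Proof.* The first inequality is Cauchy–Schwarz. For the second, write $\bar w=(w_1+w_2)/2$ and

$$\chi(w_1,w_2)=\psi_{2-\beta}(\bar w)\otimes\psi_2\big((w_1-w_2)/2\big).$$

The parallelogram identity gives

$$\langle\chi(w_1,w_2),\chi(w_1',w_2')\rangle=\frac{K(w_1-w_1')K(w_2-w_2')}{K_\beta(\bar w-\bar w')}.$$

Define

$$\Omega=\int\psi_\beta(\bar w)\otimes\chi\,d\nu^{\otimes2},\qquad \Omega_\mu=\int K_\beta(\bar w-\mu)\,\chi\,d\nu^{\otimes2}.$$

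Then $\|\Omega\|^2=c(\nu)^2=1$. Since $K_\beta(x)K_\beta(y)/K_\beta(x-y)=e^{-\beta\langle x,y\rangle}$, we also have $\|\Omega_\mu\|^2=B(\mu)>0$. With the unit vectors $\zeta_i=\Omega_{\mu_i}/\|\Omega_{\mu_i}\|$,

$$\begin{aligned}\sum_i\omega_i\sqrt{B(\mu_i)}&=\Big\langle\Omega,\sum_i\omega_i\psi_\beta(\mu_i)\otimes\zeta_i\Big\rangle\\&\le\Big(\sum_{i,j}\omega_i\omega_jK_\beta(\mu_i-\mu_j)\langle\zeta_i,\zeta_j\rangle\Big)^{1/2}\le c_\beta(P_M)^{1/2}.\qquad\square\end{aligned}$$

**Lemma 4.** *For every $t$-admissible $p$ and every $\mu$,*

$$\int h(\mu+z)\,dp(z)\le h(\mu)^{1-r}B(\mu)^{r/4}.$$

*Proof.* Translating $\nu$, we may assume $\mu=0$. Let $m(w)=\int K(w-z)\,dp(z)>0$, so that the left side is $J=\int m\,d\nu$. Let $W$ have law $\pi=m\nu/J$, and set

$$b=\mathbb EW,\qquad A=\mathbb E\|W-b\|^2,\qquad D_0=\mathbb E\log\frac{\pi(W)}{\nu(W)},\qquad R=2D_0+A.$$

Let $\pi_0$ be the law of $W-b$. We estimate $h(0)$, $B(0)$ and $J$ in turn.

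First, Jensen's inequality applied to $h(0)=\mathbb E[K(W)\nu(W)/\pi(W)]$ gives

$$-2\log h(0)\le R+\|b\|^2.\tag{8}$$

Second, let $\Gamma$ be any coupling of $\pi$ with itself, and put $C=\mathbb E_\Gamma\langle W-b,W'-b\rangle$. Since $\frac12\mathbb E_\Gamma\|W-W'\|^2=A-C$,

$$D(\Gamma\|Q)=D(\Gamma\|\pi\otimes\pi)+R-C.$$

Under $\Gamma\otimes\Gamma$, the inner product in the definition of $B(0)$ has mean $\|b\|^2+C/2$. Changing measure from $Q\otimes Q$ to $\Gamma\otimes\Gamma$ and applying Jensen's inequality gives

$$-\log B(0)\le2D(\Gamma\|Q)+\beta\big(\|b\|^2+C/2\big).$$

Optimizing over $\Gamma$, we obtain

$$-\tfrac12\log B(0)\le R+\tfrac\beta2\|b\|^2-\mathcal T_{1-\beta/4}(\pi_0).\tag{9}$$

Third, put $u=b/(1+t)$. Let $p_0$ be the image of $e^{\langle u,z\rangle-t\|u\|^2/2}p(dz)$ under $z\mapsto z-tu$. This measure is again $t$-admissible, because

$$\int e^{\langle\xi,z\rangle}dp_0(z)\le\exp\Big(\frac t2\|\xi+u\|^2-t\langle\xi,u\rangle-\frac t2\|u\|^2\Big)=e^{t\|\xi\|^2/2}.$$

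Writing $b+w-z=u+w-(z-tu)$ and expanding the square gives

$$\log m(b+w)=-\frac{\|b\|^2}{2(1+t)}-\langle u,w\rangle-\frac{\|w\|^2}2+L_{p_0}(w).$$

We have $\log J=\mathbb E\log m(W)-D_0$, and $\pi_0$ has mean zero. Lemma 2 applied to $p_0$ and $\pi_0$ therefore yields

$$-2\log J=R+\frac{\|b\|^2}{1+t}-2\mathbb E_{\pi_0}L_{p_0}\ge R+\frac{\|b\|^2}{1+t}-r\,\mathcal T_{1-\beta/4}(\pi_0).\tag{10}$$

Add $1-r$ times (8) to $r$ times (9). By (5), the resulting right side equals the last expression in (10). Hence

$$-2(1-r)\log h(0)-\frac r2\log B(0)\le-2\log J,$$

which is the claim. □

**Proof of (4).** Apply Lemma 4 to each component, and then use Hölder's inequality and Lemma 3:

$$\begin{aligned}\mathbb Eh(X)&\le\mathbb E\big[h(M)^{1-r}B(M)^{r/4}\big]\\&\le\big(\mathbb Eh(M)\big)^{1-r}\big(\mathbb E\sqrt{B(M)}\big)^{r/2}\le c(P_M)^{(1-r)/2}c_\beta(P_M)^{r/4}.\end{aligned}$$

Since $K_\beta=K^\beta$ and $\beta\le1$, Jensen's inequality gives $c_\beta(P_M)\le c(P_M)^\beta$. By (5),

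$$\Big\langle\int\psi\,d\nu,\ \mathbb E\psi(X)\Big\rangle=\mathbb Eh(X)\le c(P_M)^{1/(2(1+t))}.$$

Finally, take $\nu=\nu_n/\sqrt{c(\nu_n)}$, where $\nu_n$ is the empirical measure of $n$ independent copies of $X$. By the law of large numbers in $L^2(\mathbb R^d)$, $\int\psi\,d\nu_n\to\mathbb E\psi(X)$ almost surely. The left side thus tends to $c(P_X)^{1/2}$. This proves (4) and Theorem 1. □

## A.3 Proof of Theorem 2

Put $\lambda=1-\rho$ and $s=(1+\rho)/(1-\rho)$, so that $\lambda=2/(1+s)$. Define

$$w_i=\omega_ie^{-\lambda v_i/2},\qquad C=\sum_{i,j}w_iw_jK(\mu_i-\mu_j).$$

We must show that $c(P_X)\ge(1-\rho^2)^{d/2}C$.

For $a>0$, let $g_a$ be the density of $\mathcal N(0,aI/4)$, and define the probability density

$$q_a(y)=\frac1C\sum_{i,j}w_iw_jK(\mu_i-\mu_j)\,g_a\Big(y-\frac{\mu_i+\mu_j}2\Big).$$

The pointwise product of $\psi(\mu_i)$ and $\psi(\mu_j)$ is $K(\mu_i-\mu_j)\,g_1(\cdot-\frac{\mu_i+\mu_j}2)$. Therefore

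$$\sum_iw_i\psi(\mu_i)=\sqrt{Cq_1}.\tag{11}$$

We use the test function $f(x)=\langle\psi(x),\sqrt{q_s}\rangle$. Write $\sqrt{q_s(y)}=e^{-\|y\|^2/s}\Lambda(y)$. The function $\Lambda^2$ is a positive combination of exponentials of linear functions, so $\Lambda$ is log-convex. Completing the square gives

$$f(x)=(2/\pi)^{d/4}e^{-\lambda\|x\|^2/2}\int e^{-(1+1/s)\|y\|^2}\Lambda\Big(y+\frac{s}{1+s}x\Big)dy.$$

By Hölder's inequality, the integral is log-convex in $x$. Hence for each $i$ there is a vector $\xi_i$ such that

$$\log f(\mu_i+z)\ge\log f(\mu_i)+\langle\xi_i,z\rangle-\lambda\|z\|^2/2\qquad\text{for all }z.$$

Jensen's inequality gives $\mathbb Ef(\mu_i+Z_i)\ge e^{-\lambda v_i/2}f(\mu_i)$. Since $\sqrt{q_s}$ is a unit vector, (11) implies

$$\sqrt{c(P_X)}\ge\mathbb Ef(X)\ge\sum_iw_if(\mu_i)=\sqrt C\int\sqrt{q_1q_s}.$$

The mixtures $q_1$ and $q_s$ have the same weights and centers. Applying Cauchy–Schwarz to their defining sums and integrating gives

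$$\int\sqrt{q_1q_s}\ge\int\sqrt{g_1g_s}=\Big(\frac{2\sqrt s}{1+s}\Big)^{d/2}=(1-\rho^2)^{d/4}.$$

This proves the first assertion. The second follows by using $v_i\le v$ and optimizing over $\rho$. □

## A.4 Proof of Proposition 1

The Hessian of $K$ at $x$ is $(xx^\top-I)e^{-\|x\|^2/2}$, whose operator norm is at most one. Let $Z_j'$ be a copy of $Z_j$ independent of $Z_i$. The vector $Z_i-Z_j'$ has mean zero and second moment $v_i+v_j$. Taylor's theorem and $0\le K\le1$ give

$$\big|\mathbb EK(\mu_i-\mu_j+Z_i-Z_j')-K(\mu_i-\mu_j)\big|\le\min\Big\{1,\frac{v_i+v_j}2\Big\}\le\frac{\min\{2,v_i\}+\min\{2,v_j\}}2.$$

Summing with weights $\omega_i\omega_j$ proves the first inequality.

For the second, note that $(1+t_i)^d\ge1+dt_i\ge1+v_i$. The function $y\mapsto1-(1+y)^{-1/2}$ is increasing and concave, vanishes at $0$, and exceeds $2/5$ at $2$. Hence $1-(1+t_i)^{-d/2}\ge\min\{2,v_i\}/5$. Averaging over $i$ finishes the proof. □

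## A.5 Proof of Theorem 3

**(a)** Let $p$ be the uniform law on the sphere of radius $\sqrt{dt}$, and let $Z\sim p$. For a unit vector $e$, the odd moments of $\langle e,Z\rangle$ vanish, and

$$\mathbb E\langle e,Z\rangle^{2j}=\frac{(dt)^j(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le t^j(2j-1)!!.$$

Thus $p$ is $t$-admissible. We claim that $c(p)\le2e^{-(d-3)\Psi(t)}$. For $d\le3$, this follows from $c(p)\le1$.

For $d\ge4$, the cosine of the angle between two independent samples has density $C_d(1-u^2)^{(d-3)/2}$ on $(-1,1)$, where

$$C_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}}.$$

Let $\phi(u)=t(1-u)-\frac12\log(1-u^2)$. Since $\phi''\ge1$ and $\phi'(\rho_t)=0$, we have $\phi(u)\ge\Psi(t)+(u-\rho_t)^2/2$. Therefore

$$c(p)=C_d\int_{-1}^1e^{-(d-3)\phi(u)-3t(1-u)}du\le\sqrt{\frac d{d-3}}\;e^{-(d-3)\Psi(t)},$$

which proves the claim.

Now let each $P_i$ be a translate of $p$, and move the means apart. The cross terms tend to zero, so $c(P_X)/c(P_M)\to c(p)$. Since $\log2<1$, a sufficiently large separation gives the stated inequality.

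**(b)** Take $d=k$, equal weights, and $\mu_i=\sqrt H\,e_i$, where $e_1,\dots,e_k$ is the standard basis. Let $Z_i\sim\mathcal N(0,t\,e_ie_i^\top)$. Its law is $t$-admissible, and $v_i=t$. For a standard normal variable $g$,

$$\mathbb Ee^{-(\sqrt H+\sqrt t\,g)^2/2}=(1+t)^{-1/2}e^{-H/(2(1+t))}.$$

Distinct components lie on orthogonal axes, so

$$c(P_M)=\frac1k+\Big(1-\frac1k\Big)e^{-H},\qquad c(P_X)=\frac1{k\sqrt{1+2t}}+\Big(1-\frac1k\Big)\frac{e^{-H/(1+t)}}{1+t}.$$

Letting $k\to\infty$ gives the two limits. □
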